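\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\AS}{AS}
\DeclareMathOperator{\sign}{sign}

\title{Connecting All Solutions of the Dropout Objective for Multilayer Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Mode connectivity} is the observation that solutions of deep nets can be joined by paths of nearly constant loss. Existing explanations for multilayer nets either need a width that grows with the number of samples, or apply only to special solutions, such as dropout stable ones. Being much wider than a teacher net that fits the data does not suffice to connect all solutions.

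We show that it does suffice for the loss that dropout training minimizes. Take a ReLU net with at least three hidden layers, any dropout rate, a bounded quasiconvex loss such as classification error, and any data in which no single input has large probability. At suitable widths, \emph{every} two parameter settings are joined by a path whose loss barely exceeds that of the endpoints and of a given narrow net. At fixed depth these widths are polynomial in the width of the narrow net. They do not depend on the sample size, the input dimension or the size of the weights. With Gaussian noise in the first layer they are polynomial in the depth too. Without dropout, the same architectures can have a barrier of $10\%$ error between a perfect solution and a teacher of width four. When first-layer dropout rates are trainable, we prove that quadratic overparametrization is both sufficient and, in that layer, necessary.
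\end{abstract}

\section{Introduction}

The loss landscape of a deep net is far from convex, yet the solutions found by training do not seem to lie in separate valleys. \citet{garipov} and \citet{draxler} found that they can be joined by paths of low loss. The simplest explanation of this \emph{mode connectivity} would be overparametrization: a net much wider than its task requires has room to turn any solution into any other.

\citet{kuditipudi} showed that this explanation fails. They gave a teacher with two hidden units for which a two-layer student of any prescribed width has disconnected global minima. They therefore restricted attention to well-behaved solutions, and proved that dropout stable and noise stable ones are connected. Such a theorem describes a part of the landscape, and one must check separately that training ends there. Theorems about the whole landscape of a multilayer net require a layer as wide as the training set \citep{nguyen19,nguyen21}.

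In this paper we study the objective that is minimized when a net is trained with dropout, namely the loss averaged over the random masks. For this objective the simple explanation turns out to be right. No hypothesis on the two solutions is needed, and they need not even be local minima.

The reason is statistical. When a layer of $h$ units is dropped out at rate $p$, the number of missing units fluctuates by about $\sqrt{p(1-p)h}$. If a much smaller number of units, chosen at random, is removed for good, the later layers cannot tell, whatever their weights are. A narrow net can then be built on the freed units. The difficulty is that a path must remove units \emph{continuously}. Dropout only shows the net units that are fully present or fully absent, and with unbounded weights one half-removed unit can ruin the output. Most of our work goes into avoiding this.

First, in Section~\ref{sec:dropout} we prove connectivity for standard dropout. To accommodate a narrow net of width $k$ and depth $d$ with barrier $\eps$, the first hidden layer has width $(dk/\eps)^{O(d)}$ and the others have width about $(dk/\eps)^2$. Then, in Section~\ref{sec:variants} we treat two common variants of dropout. With multiplicative Gaussian noise in the first layer all widths are polynomial in $d$, $k$ and $1/\eps$, and with trainable rates the layers can have equal width. Finally, Section~\ref{sec:lower} gives two obstructions. Without dropout there are constant barriers at every depth and width. With dropout there are constant barriers once the narrow net needs a large multiple of $\sqrt h$ first-layer units.

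Our results concern bounded losses and the net with dropout switched on. They do not address the deterministic net used at test time, and the paths may pass through large weights.

\subsection{Related work}

Several works connect all solutions of the plain loss. \citet{freeman} treated regularized two-layer nets, with a width exponential in the input dimension. \citet{baturin} obtained explicit rates for Lipschitz losses, again for two layers and with exponents that deteriorate with the dimension. \citet{venturi} excluded spurious valleys in two-layer nets at least as wide as the sample size $n$. For deep nets, \citet{nguyen19,nguyen21} proved that sublevel sets are connected when the first layer has $n+1$ units, under conditions on the activation and the other layers. To our knowledge, no earlier result bounds the barrier between arbitrary parameters of a deep ReLU net at a width independent of the sample size, the dimension and the weights.

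Other works connect special solutions. \citet{nbm} weakened dropout stability to a condition on the features in each layer. \citet{shevchenko} proved that SGD finds dropout stable solutions in the mean-field regime, and \citet{ferbach} proved linear connectivity up to permutation for wide nets with independent neurons. The landscape of the dropout objective itself was analyzed by \citet{mianjy} for linear nets with one hidden layer.

We borrow several ideas. Freeing units and passing through a narrow net is the strategy of \citet{freeman} and of \citet[Theorem~3]{kuditipudi}. Our contribution is to free the units without assumptions on the weights. The analysis of the first layer uses the noise stability argument of \citet{peres}, applied layer by layer in the manner of \citet{css}, and a theorem of \citet{kane}. The $\sqrt h$ budget is analogous to the square-root law of covert communication \citep{bash}.

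\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $\phi(z)=\max\{z,0\}$. The dropout rate is $p\in(0,1)$, and $q=1-p$.

\paragraph{Neural network with dropout} A network has $d\ge2$ layers, input dimension $h_0$, hidden widths $h_1,\dots,h_{d-1}$ and output dimension $h_d$. Its parameter $\theta$ consists of matrices $A_1,\dots,A_d$ and hidden biases $b_1,\dots,b_{d-1}$, all unconstrained. On input $x$ it computes
\[
x^1=A_1x+b_1,\qquad x^{i+1}=A_{i+1}\big(\delta^i\odot\phi(x^i)\big)+b_{i+1}\quad(1\le i<d),
\]
where $b_d=0$. The masks $\delta^i_j$ are independent of each other and of the data, and equal $0$ with probability $p$ and $1$ otherwise \citep{srivastava}. The usual factor $1/q$ is absorbed into the weights. We omit the layer index of a mask when it is clear.

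\paragraph{Loss and data} The \textbf{dropout loss} is $L(\theta)=\E\, l(y,x^d)$, where the expectation is over $(x,y)\sim\mathcal D$ and the masks. The function $l$ is measurable, takes values in $[0,1]$, and is quasiconvex in its second argument: each set $\{\hat y:l(y,\hat y)\le\lambda\}$ is convex. Examples are classification error (ties count as errors) and any nonnegative convex loss that has been truncated and rescaled. The distribution $\mathcal D$ is arbitrary, and we put
\[
\alpha=\sup_{x_0}\Pr[x=x_0].
\]
Thus $\alpha=1/n$ for a training set of $n$ distinct inputs, and $\alpha=0$ for a continuous distribution.

\paragraph{Blank units and narrow networks} A hidden unit is \textbf{blank} if its incoming weights, bias and outgoing weights are zero. We write $\theta\setminus j$ for $\theta$ with unit $j$ made blank. A \textbf{narrow network} $\theta^*$ has the same depth, input and output dimensions, and hidden widths $k_i\le h_i$. It can be placed on any $k_i$ units of each layer $i$, with the other units blank. Its dropout loss $L(\theta^*)$ does not depend on the placement.

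\paragraph{Mode connectivity} Two parameters are \textbf{joined below $\lambda$} if some continuous path between them has $L\le\lambda$ throughout. Following \citet{kuditipudi}, $\theta^A$ and $\theta^B$ are \textbf{$\eps$-connected} if they are joined below $\max\{L(\theta^A),L(\theta^B)\}+\eps$.

\section{Connectivity of the dropout loss}\label{sec:dropout}

In this section we show that all parameters are connected above the level of a narrow network. We first say how much wider than that network the architecture must be.

\begin{definition}[Room]\label{def:room}
For $\eps\in(0,1)$ let $r=\lceil 3\log(24d/\eps)/(pq)\rceil$. The architecture has \textbf{$\eps$-room} for a narrow network of widths $k_1,\dots,k_{d-1}$ if the numbers $K_i=k_i+2r$ satisfy
\[
h_i\ge 4K_i\quad(1\le i<d)\qquad\text{and}\qquad \sum_{i=1}^{d-1}K_i\sqrt{\frac{q}{p\,h_i}}\le\frac{\eps}{5}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
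There is an absolute constant $C$ with the following property. Suppose that the architecture has $\eps$-room for a narrow network $\theta^*$, and that
\begin{equation}\label{eq:wide}
h_1\ge\Big(\frac{Cd}{p\eps}\Big)^{2d}(h_2h_3\cdots h_d)^2 .
\end{equation}
Let $\theta^A,\theta^B$ be any two parameters, and let $\lambda=\max\{L(\theta^A),L(\theta^B),L(\theta^*)\}$. If $d\ge4$, they are joined below $\lambda+\eps+\alpha$. If $d\in\{2,3\}$, they are joined below $\lambda+\eps+\alpha+L(\theta^*)$. The path consists of $O(\sum_iK_i)$ line segments.
\end{theorem}

For fixed $p$ and $h_d$, and $k_i\le k$, one can take $h_2,\dots,h_{d-1}$ of order $(dk/\eps)^2$ up to logarithms, and $h_1=(dk/\eps)^{O(d)}$. The theorem also limits spurious valleys. For $d\ge4$, from any parameter that is worse than $\theta^*$ one can reach every better parameter while climbing by at most $\eps+\alpha$.

No teacher needs to be postulated. Let $L_\infty$ be the infimum of the dropout loss over networks of depth $d$ and all widths. Every parameter has loss at least $L_\infty$, so the following is immediate.

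\begin{corollary}
Let $d\ge4$, and choose any network $\theta^*$ with $L(\theta^*)\le L_\infty+\eps$. In every architecture that has $\eps$-room for $\theta^*$ and satisfies \eqref{eq:wide}, all pairs of parameters are $(2\eps+\alpha)$-connected.
\end{corollary}

The path in Theorem~\ref{thm:main} removes $K_i$ units from each layer, one at a time and from the bottom up, and then hands the computation over to a copy of $\theta^*$ on the freed units. A removal has a lasting cost, which accumulates, and a temporary cost, which does not. To measure the lasting cost, let $Z=l(y,x^d)$ and define the \textbf{influence} of unit $j$ as
\[
I_j(\theta)=\E\,\big|\,\E[Z\mid x,y,\delta_j=0]-\E[Z\mid x,y]\,\big| .
\]
Forcing $\delta_j=0$ on any measurable set of inputs raises the loss by at most $I_j(\theta)$. In particular $L(\theta\setminus j)\le L(\theta)+I_j(\theta)$.

\begin{lemma}\label{lem:influence}
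For every $\theta$ and every nonempty set $J$ of hidden units, $\frac1{|J|}\sum_{j\in J}I_j(\theta)\le\frac12\sqrt{q/(p|J|)}$.
\end{lemma}

In the first layer we remove a unit by shrinking its outgoing weights. Let $\theta_{j,s}$ be $\theta$ with these weights multiplied by $s$. The temporary cost is
\[
R_j(\theta)=\sup_{0\le s\le1}L(\theta_{j,s})-L(\theta)\ \ge0 .
\]

\begin{lemma}\label{lem:first}
Assume \eqref{eq:wide}. For every $\theta$ and every set $J$ of at least $h_1/2$ first-layer units, $\frac1{|J|}\sum_{j\in J}R_j(\theta)\le\eps/6$.
\end{lemma}

The proof views the later layers as a small circuit whose input bits are the first-layer masks. Flipping one random bit is unlikely to switch any ReLU on or off, regardless of the weights. When none switches, the output is affine in $s$ and quasiconvexity applies.

Repeating this in every layer would need widths doubly exponential in $d$. Instead we use the units already freed as a \emph{gate}. They compute $\phi(\ip ux-t)$ and feed it to unit $j$ with a very negative weight. As $t$ decreases, a hyperplane sweeps across the data. On one side unit $j$ is untouched and on the other it is silent, so only a thin slab of inputs ever sees a half-removed unit. Figure~\ref{fig:gate} lists the steps.

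\begin{figure}[ht]
\centering
\begin{tabular}{ccccl}
\toprule
after step & threshold $t$ & gate $\to j$ & outgoing weights of $j$ & state of $j$ on most inputs\\
\midrule
1 & $t_0$ & $0$ & original & present\\
2 & $t_0$ & $-M$ & original & present\\
3 & $-t_0$ & $-M$ & original & silent\\
4 & $-t_0$ & $-M$ & $0$ & silent\\
5 & no gate & $0$ & $0$ & blank\\
\bottomrule
\end{tabular}
\caption{Five line segments that remove a unit $j$ above the first layer. The numbers $t_0$ and $M$ are large.}
\label{fig:gate}
\end{figure}

\begin{lemma}\label{lem:gate}
Let $j$ be a unit in layer $i$, where $2\le i<d$. If each hidden layer below $i$ has at least $r$ blank units in $\theta$, then $\theta$ and $\theta\setminus j$ are joined below $L(\theta)+I_j(\theta)+\alpha+\eps/2$ by five line segments.
\end{lemma}

The last ingredient hands the computation from one network to another. Interpolating the output layer may combine the errors of both, since $l$ is not convex. We avoid this with two gates, driven by a random number that the network builds from its own masks.

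\begin{lemma}\label{lem:switch}
Suppose that every hidden unit is blank in $\theta$ or in $\theta'$, and that each hidden layer has at least $2r$ units that are blank in both. Then $\theta$ and $\theta'$ are joined below $L(\theta)+L(\theta')$. If $d\ge4$, they are also joined below $\max\{L(\theta),L(\theta')\}+\eps/2$. In both cases five line segments suffice.
\end{lemma}

The four lemmas and Theorem~\ref{thm:main} are proved in Section~\ref{app:dropout}.

\begin{remark}
Condition \eqref{eq:wide} is used only in Lemma~\ref{lem:first}. We always have $R_j\le q$, because rescaling a dropped unit has no effect. So without \eqref{eq:wide} the theorem holds with an extra term $1-p$. We do not know whether this term can be removed for standard dropout with layers of equal width.
\end{remark}

\section{Connectivity with a narrower first layer}\label{sec:variants}

In this section we replace \eqref{eq:wide} by much weaker conditions for two variants of dropout. Both change only the first hidden layer.

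In \textbf{dropout with Gaussian noise} of level $\sigma\in(0,1]$, the mask $\delta^1_j$ is replaced by $\delta^1_j(1+\sigma g_j)$, where the $g_j$ are independent standard Gaussians. Multiplicative noise of this form goes back to \citet{srivastava}.

In \textbf{dropout with trainable rates}, each first-layer unit has its own rate $p_j\in[p,1]$, which is part of the parameter and may change along a path. Learned rates were studied by \citet{srinivas} and \citet{gal}. In this variant, blank units and the units of narrow networks have rate $p$ by convention.

\begin{theorem}\label{thm:variants}
Suppose that the architecture has $\eps$-room for $\theta^*$. The conclusions of Theorem~\ref{thm:main} hold
\begin{enumerate}
\item[(a)] for dropout with Gaussian noise of level $\sigma$, provided that $h_1\ge144\,h_2/(\sigma\eps)^2$;
\item[(b)] for dropout with trainable rates, with no further condition.
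\end{enumerate}
\end{theorem}

For fixed $p$ and $d\ge3$, the first layer in (a) needs about $d^2k^2/(\sigma^2\eps^4)$ units. In (b), about $(dk/\eps)^2$ units suffice in every layer. Unlike the noise stability theorem of \citet{kuditipudi}, part (a) involves no cushion or smoothness parameters. It rests on the following substitute for Lemma~\ref{lem:first}.

\begin{lemma}\label{lem:gauss}
With Gaussian noise of level $\sigma$, every $\theta$ and every nonempty set $J$ of first-layer units satisfy $\frac1{|J|}\sum_{j\in J}R_j(\theta)\le\sigma^{-1}\sqrt{2h_2/|J|}$.
\end{lemma}

Intuitively, the first-layer units add up $h_1$ noisy vectors in dimension $h_2$, so a typical one is hidden by the noise of the others. The proofs are in Section~\ref{app:variants}.

\section{Disconnected modes in multilayer nets}\label{sec:lower}

We now show that both dropout and room are needed. In this section $h_d=1$, the labels are $\pm1$, and $l(y,\hat y)=\one[y\hat y\le0]$ is the classification error.

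The counterexample of \citet{kuditipudi} has two layers, and comes with no bound on the barrier that is uniform in the width. It leaves open whether depth helps, and whether barriers at least vanish as the width grows. Neither is the case.

\begin{theorem}\label{thm:nodropout}
Let $d\ge2$, $h_1\ge4$ and $h_2,\dots,h_{d-1}\ge2$. There are a distribution with $\alpha=0$ and parameters $\theta^A,\theta^B$ such that, without dropout:
\begin{enumerate}
\item both have zero error, and $\theta^B$ has at most four non-blank units per layer;
\item every continuous path between them contains a point with error at least $1/10$.
\end{enumerate}
Moreover, for all $p,\eps\in(0,1)$, some network whose width depends only on $p,\eps,d$ has dropout loss at most $\eps$ on this distribution.
\end{theorem}

By the last sentence, the widths can be chosen so that Theorem~\ref{thm:main} applies. For one and the same architecture and distribution, the plain error then has a barrier of $1/10$, while all pairs of parameters are $3\eps$-connected in the dropout loss. This holds for an arbitrarily small rate $p>0$.

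\begin{theorem}\label{thm:sqrt}
Fix $d\ge3$, $p\in(0,1)$ and $\eps\in(0,1/4)$. For every sufficiently large $h_1$ there are a distribution with $\alpha=0$ and an integer $H$ such that, whenever $h_2,\dots,h_{d-1}\ge H$, there are parameters $\theta^A,\theta^B$ with the following properties:
\begin{enumerate}
\item both have dropout loss at most $\eps$;
\item $\theta^B$ has at most $17\eps^{-1}\sqrt{ph_1/q}$ non-blank units in the first layer, and at most $H$ in the others;
\item every continuous path between them contains a point with dropout loss at least $1/2-\eps$.
\end{enumerate}
This holds for standard dropout and for dropout with trainable rates.
\end{theorem}

For trainable rates, Theorems~\ref{thm:variants}(b) and~\ref{thm:sqrt} locate the threshold. Let the later layers be sufficiently wide. If an accurate narrow network has $k_1\ll\sqrt{ph_1/q}$, all barriers are small. If $k_1\gg\sqrt{ph_1/q}$, every path to it from another accurate solution may have to pass through chance level. The proofs are in Section~\ref{app:lower}.

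\begin{thebibliography}{99}
\small
\bibitem[Bash et~al.(2013)]{bash} B.~Bash, D.~Goeckel and D.~Towsley. Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE J. Sel. Areas Commun.}, 31, 2013.
\bibitem[Baturin(2026)]{baturin} S.~Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
\bibitem[Chen et~al.(2018)]{css} R.~Chen, R.~Santhanam and S.~Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. \emph{Theory of Computing}, 14, 2018.
\bibitem[Draxler et~al.(2018)]{draxler} F.~Draxler, K.~Veschgini, M.~Salmhofer and F.~Hamprecht. Essentially no barriers in neural network energy landscape. \emph{ICML}, 2018.
\bibitem[Ferbach et~al.(2024)]{ferbach} D.~Ferbach, B.~Goujaud, G.~Gidel and A.~Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. \emph{AISTATS}, 2024.
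\bibitem[Freeman and Bruna(2017)]{freeman} C.~D.~Freeman and J.~Bruna. Topology and geometry of half-rectified network optimization. \emph{ICLR}, 2017.
\bibitem[Gal et~al.(2017)]{gal} Y.~Gal, J.~Hron and A.~Kendall. Concrete dropout. \emph{NeurIPS}, 2017.
\bibitem[Garipov et~al.(2018)]{garipov} T.~Garipov, P.~Izmailov, D.~Podoprikhin, D.~Vetrov and A.~G.~Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. \emph{NeurIPS}, 2018.
\bibitem[Harris(1960)]{harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem[Kane(2014)]{kane} D.~M.~Kane. The average sensitivity of an intersection of half spaces. \emph{STOC}, 2014. arXiv:1309.2987.
\bibitem[Kuditipudi et~al.(2019)]{kuditipudi} R.~Kuditipudi, X.~Wang, H.~Lee, Y.~Zhang, Z.~Li, W.~Hu, S.~Arora and R.~Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. \emph{NeurIPS}, 2019. arXiv:1906.06247.
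\bibitem[Leshno et~al.(1993)]{leshno} M.~Leshno, V.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
\bibitem[Mianjy et~al.(2018)]{mianjy} P.~Mianjy, R.~Arora and R.~Vidal. On the implicit bias of dropout. \emph{ICML}, 2018.
\bibitem[Nguyen(2019)]{nguyen19} Q.~Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem[Nguyen(2021)]{nguyen21} Q.~Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv preprint, 2021.
\bibitem[Nguyen et~al.(2021)]{nbm} Q.~Nguyen, P.~Br\'echet and M.~Mondelli. When are solutions connected in deep networks? \emph{NeurIPS}, 2021.
\bibitem[Peres(2004)]{peres} Y.~Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.
\bibitem[Shevchenko and Mondelli(2020)]{shevchenko} A.~Shevchenko and M.~Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. \emph{ICML}, 2020.
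\bibitem[Srinivas and Babu(2016)]{srinivas} S.~Srinivas and R.~V.~Babu. Generalized dropout. arXiv preprint, 2016.
\bibitem[Srivastava et~al.(2014)]{srivastava} N.~Srivastava, G.~Hinton, A.~Krizhevsky, I.~Sutskever and R.~Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. \emph{JMLR}, 15, 2014.
\bibitem[Venturi et~al.(2019)]{venturi} L.~Venturi, A.~Bandeira and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR}, 20, 2019.
\end{thebibliography}

\appendix

\section{Proofs for connectivity of the dropout loss}\label{app:dropout}

Standard facts used in the proofs are collected in Section~\ref{app:tools}.

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
The variables $\chi_j=(\delta_j-q)/\sqrt{pq}$ are centered, orthonormal and independent of $(x,y)$. Let $c_j=\E[Z\chi_j\mid x,y]$. Since $Z\in[0,1]$, Bessel's inequality gives
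\[
\sum_{j\in J}c_j^2\le\operatorname{Var}(Z\mid x,y)\le\tfrac14 .
\]
As $\delta_j$ takes two values, $\E[Z\mid x,y,\delta_j]=\E[Z\mid x,y]+c_j\chi_j$. At $\delta_j=0$ we have $\chi_j=-\sqrt{q/p}$, so $I_j=\sqrt{q/p}\;\E|c_j|$. By Cauchy--Schwarz, $\sum_{j\in J}|c_j|\le\frac12\sqrt{|J|}$, which proves the lemma.
\end{proof}

\subsection{The first layer}

Let $\Phi:\R^m\to\R^c$ be a deterministic ReLU network with $\ell\ge0$ hidden layers of widths $n_1,\dots,n_\ell$, and with arbitrary biases in all layers. Let $\psi:\R^c\to[0,1]$ be quasiconvex. A hidden unit is \emph{on} if its preactivation is positive, and the \emph{pattern} at an input is the set of units that are on. Define
\[
\Delta_\Phi(a,a')=\begin{cases}1&\text{if the patterns at $a$ and $a'$ differ,}\\ \max\{0,\ \psi(\Phi(a'))-\psi(\Phi(a))\}&\text{otherwise.}\end{cases}
\]
If the patterns agree, induction over the layers shows that $\Phi$ is affine on the segment $[a,a']$. By quasiconvexity, in both cases
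\begin{equation}\label{eq:segment}
\psi(\Phi(z))\le\psi(\Phi(a))+\Delta_\Phi(a,a')\qquad\text{for all }z\in[a,a'].
\end{equation}

\begin{lemma}\label{lem:sens}
Let $m=T_1\cdots T_\ell\,T$ with positive integer factors. Let $\delta\in\{0,1\}^m$ have independent Bernoulli$(q)$ entries, let $j$ be uniform in $[m]$, and obtain $\delta'$ from $\delta$ by resampling entry $j$. For an absolute constant $C_0\ge1$,
\[
\E\,\Delta_\Phi(\delta,\delta')\le\sum_{i=1}^\ell\frac{2n_i}{\sqrt{T_i}}+\frac{C_0\sqrt c}{T^{1/4}} .
\]
\end{lemma}

\begin{proof}
We use the following symmetrization. Given a partition of $[m]$ into blocks, draw two independent copies $a^+,a^-$ of $\delta$ and a uniform sign for each block, and let $\delta$ agree on each block with the copy selected by the sign. Flipping a sign resamples its block. Given $a^\pm$, the vector $\delta$ is an affine function of the signs. We now induct on $\ell$.

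\medskip\noindent\textbf{Base case: $\ell=0$.} Here $m=T$. Use blocks of size one and condition on $a^\pm$, so that $\Phi(\delta)=v(s):=v_0+\sum_ks_kv_k$ with $s$ uniform in $\{\pm1\}^m$. For $\lambda\in[0,1)$ let $F_\lambda=\{s:\psi(v(s))>\lambda\}$. With $\AS$ denoting average sensitivity, the conditional mean of $\Delta_\Phi$ equals $\int_0^1\AS(F_\lambda)/(2m)\,d\lambda$.

Fix $\lambda$. We may assume that $F_\lambda$ is not the whole cube. The polytope $P=\operatorname{conv}\{v(s):s\notin F_\lambda\}$ lies in the convex set $\{\psi\le\lambda\}$, so $s\in F_\lambda$ if and only if $v(s)\notin P$. By strict separation,
\[
F_\lambda=\bigcup_{w\in\R^c}H_w,\qquad H_w=\Big\{s:\ip w{v(s)}>\max_{z\in P}\ip wz\Big\}.
\]
The set $H_w$ is increasing in $s_k$ if $\ip w{v_k}>0$, and decreasing in $s_k$ otherwise. By the Sauer--Shelah lemma, the set $\{k\in[m]:\ip w{v_k}>0\}$ takes at most $(m+1)^c$ values. Grouping the $H_w$ by this set writes $F_\lambda$ as a union of at most $(m+1)^c$ unate sets. Lemma~\ref{lem:kane} gives $\AS(F_\lambda)=O(\sqrt{mc\log(m+1)})$. Since $\log(m+1)\le\sqrt m$, the base case follows.

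\medskip\noindent\textbf{From $\ell-1$ to $\ell$.} Partition $[m]$ into $T_1$ equal blocks, and let $\mathcal B$ be the block containing $j$. Obtain $\delta''$ from $\delta$ by resampling all of $\mathcal B$ with fresh randomness. After symmetrization, the event that a given first-layer unit of $\Phi$ is on is a halfspace in the $T_1$ signs, hence unate. By Lemma~\ref{lem:kane}, the state of this unit differs between $\delta$ and $\delta''$ with probability at most $1/\sqrt{T_1}$. The pair $(\delta',\delta'')$ has the same law as $(\delta,\delta'')$. So, except with probability $2n_1/\sqrt{T_1}$, the first-layer patterns at $\delta$, $\delta'$ and $\delta''$ all agree.

Define $\widetilde\Phi:\R^{\mathcal B}\to\R^c$ by fixing the inputs outside $\mathcal B$ to their values in $\delta''$, and replacing each first-layer ReLU by the identity or by zero according to its state at $\delta''$. This is a ReLU network with hidden widths $n_2,\dots,n_\ell$, and it is determined by $(\mathcal B,\delta'')$. When the three first-layer patterns agree,
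\[
\Delta_\Phi(\delta,\delta')=\Delta_{\widetilde\Phi}(\delta_{\mathcal B},\delta'_{\mathcal B}).
\]
Given $(\mathcal B,\delta'')$, the entries of $\delta_{\mathcal B}$ are independent Bernoulli$(q)$, the index $j$ is uniform in $\mathcal B$, and $\delta'_{\mathcal B}$ is obtained by resampling entry $j$. As $|\mathcal B|=T_2\cdots T_\ell\,T$, the induction hypothesis for $\widetilde\Phi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $\gamma=p\eps/(6d)$ and $\ell=d-2$, and put
\[
T_i=\lceil4h_{i+1}^2/\gamma^2\rceil\quad(1\le i\le\ell),\qquad T=\lceil C_0^4h_d^2/\gamma^4\rceil,\qquad m=T_1\cdots T_\ell\,T .
\]
Then $m\le2C_0^4\,5^{d-2}\gamma^{-2d}(h_2\cdots h_d)^2$, which is at most $h_1/2$ if the constant in \eqref{eq:wide} is large enough. The average of $R_j$ over $J$ is the mean of its averages over the $m$-element subsets of $J$, so we may assume $|J|=m$.

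Condition on $(x,y)$ and on all masks outside $J$, and let $\delta$ be the vector of masks in $J$. The output is $\Phi(\delta)$ for a ReLU network $\Phi$ with hidden widths $h_2,\dots,h_{d-1}$. Take $\psi=l(y,\cdot)$. Passing to $\theta_{j,s}$ replaces $\delta_j$ by $s\delta_j$. Write $\delta^{j\to0}$ for $\delta$ with entry $j$ set to zero. Applying \eqref{eq:segment} and then removing the conditioning, we get
\[
R_j(\theta)\le\E\big[\one[\delta_j=1]\,\Delta_\Phi(\delta,\delta^{j\to0})\big]\le\frac1p\,\E\big[\Delta_\Phi(\delta,\delta')\mid j\big],
\]
because the resampled entry is $0$ with probability $p$. Each of the $d-1$ terms in Lemma~\ref{lem:sens} is at most $\gamma$. So the average of $R_j$ is at most $d\gamma/p=\eps/6$.
\end{proof}

\subsection{Gates}

The arguments of this subsection are written to cover the variants of Section~\ref{sec:variants} as well. The \emph{multiplier} of a unit is the random factor $\xi=\delta(1+\sigma g)$ applied to its activation, where $\sigma=0$ if there is no Gaussian noise. Every unit used in a gate has rate $p$.

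A \emph{chain} consists of $r$ formerly blank units in each of one or more consecutive layers. The units in its lowest layer share a common preactivation $z$. Each higher unit has no bias, weight $1$ from each chain unit in the layer below, and no other inputs. The \emph{signal} $G$ of the chain is the sum of the activations in its top layer, each times its multiplier. The chain is \emph{intact} if in each of its layers the multipliers sum to at least $1$. By construction,
\begin{equation}\label{eq:chain}
G=0\ \text{ if }z\le0,\qquad G\ge z\ \text{ if $z>0$ and the chain is intact.}
\end{equation}
For $\sigma\le1$ we have $\E e^{-\xi}=p+qe^{-1+\sigma^2/2}\le1-q/3$. By Markov's inequality, $r$ multipliers sum to less than $1$ with probability at most $e^{1-qr/3}\le\eps/(8d)$. Hence a chain fails to be intact with probability at most $\eps/8$.

To \emph{attach} a chain to a unit in the next layer is to move the weights from the top layer of the chain to that unit linearly from $0$ to $-M$. This subtracts $MG$ from the preactivation of the unit. Throughout, $\eta=\eps/16$.

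\begin{proof}[Proof of Lemma~\ref{lem:gate}]
By Lemma~\ref{lem:atoms} there are a vector $u$ and a number $w>0$ such that $\zeta=\ip ux$ satisfies $\Pr[|\zeta-t|\le w]\le\alpha+\eta$ for all $t$. Choose $t_0$ and $M$ so large that
\[
\Pr[|\zeta|\ge t_0-w]\le\eta,\qquad\Pr[x^i_j>Mw]\le\eta,
\]
where $x^i_j$ is the preactivation of unit $j$ under $\theta$. The five segments are as follows.
\begin{enumerate}
\item Build a chain in layers $1,\dots,i-1$ with $z=\zeta-t$ and $t=t_0$. It feeds no other unit, so the output does not change.
\item Attach the chain to $j$. By \eqref{eq:chain}, the output changes only if $\zeta>t_0$. The loss is at most $L(\theta)+\eta$.
\item Decrease $t$ from $t_0$ to $-t_0$, which moves only the biases of the first layer of the chain. Fix $t$. Except with probability $\alpha+2\eta+\eps/8$, we have $|\zeta-t|>w$, the chain is intact, and $x^i_j\le Mw$. Then unit $j$ has its original activation if $\zeta\le t$, and activation $0$ if $\zeta>t$. The output is thus that of $\theta$ with $\delta_j$ forced to $0$ on the inputs with $\zeta>t$. The loss is at most $L(\theta)+I_j(\theta)+\alpha+2\eta+\eps/8$.
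\item Move the outgoing weights of $j$ to zero. Except with probability $2\eta+\eps/8$, unit $j$ has activation $0$, and the output is that of $\theta\setminus j$. The loss is at most $L(\theta)+I_j(\theta)+2\eta+\eps/8$.
\item Make $j$ and the chain blank. The output does not change, and we arrive at $\theta\setminus j$.
\end{enumerate}
Since $2\eta+\eps/8<\eps/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Let $U$ and $U'$ be the non-blank units of $\theta$ and $\theta'$. These sets are disjoint. Starting from $\theta$, give the units of $U'$ their incoming weights, biases and rates from $\theta'$, and leave $A_d$ unchanged. The output does not change, and the two networks now run side by side. Let $f$ and $f'$ denote the random outputs of $\theta$ and $\theta'$.

Moving $A_d$ linearly to its value in $\theta'$ produces the outputs $(1-s)f+sf'$. By quasiconvexity, their loss is at most $l(y,f)+l(y,f')$. Afterwards $U$ can be made blank. This proves the first claim.

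Now let $d\ge4$. We use the units that are blank in both parameters. Give $r$ of those in the first layer bias $1$, so that they emit their multipliers $\xi_1,\dots,\xi_r$, and let
\[
\zeta=\sum_{k=1}^r2^k\xi_k .
\]
This variable is independent of $(y,f,f')$. Its atoms have mass at most $\max\{p,q\}^r\le e^{-pqr}\le\eps/96$. Indeed, for $\sigma=0$ different masks give different sums, and for $\sigma>0$ the only atom has mass $p^r$. Build two chains in layers $2,\dots,d-2$, the first with $z=\zeta-t$ and the second with $z=t-\zeta$.

By Lemma~\ref{lem:atoms}, choose $w>0$ with $\Pr[|\zeta-t|\le w]\le\eps/96+\eta$ for all $t$. Choose $t_0$ with $\Pr[|\zeta|\ge t_0-w]\le\eta$. Choose $M$ so that, with probability at least $1-\eta$, all preactivations in layer $d-1$ of $\theta$ and $\theta'$ are at most $Mw$. Let $\mathcal E$ be the event that this holds and both chains are intact. Then $\Pr[\mathcal E^c]\le\eta+\eps/4$. The five segments are as follows.
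\begin{enumerate}
\item Install $U'$ as above, together with the constant units and the chains at $t=t_0$. Attach the second chain to all units of $U'$ in layer $d-1$. None of this reaches the output.
\item Attach the first chain to all units of $U$ in layer $d-1$, and give $U'$ its output weights. On $\mathcal E\cap\{|\zeta|<t_0-w\}$, the first signal is zero and the top layer of $U'$ is silent. On this event the output stays equal to $f$.
\item Decrease $t$ from $t_0$ to $-t_0$. On $\mathcal E\cap\{|\zeta-t|>w\}$, the output is $f$ if $\zeta<t$ and $f'$ if $\zeta>t$. By independence, the loss is at most
\[
\Pr[\zeta\le t]\,L(\theta)+\Pr[\zeta>t]\,L(\theta')+\eps/96+2\eta+\eps/4 .
\]
\item Detach the second chain and move the output weights of $U$ to zero. On $\mathcal E\cap\{|\zeta|<t_0-w\}$, the output stays equal to $f'$.
\item Make $U$, the chains and the constant units blank. This leaves the output unchanged and ends at $\theta'$.
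\end{enumerate}
As $\eps/96+2\eta+\eps/4<\eps/2$, the second claim follows.
\end{proof}

\subsection{The path}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove the following claim. Let $\theta$ be any parameter, and let at most $K_i$ units in each layer $i$ be declared forbidden. Then $\theta$ is joined below $L(\theta)+\eps+\alpha$ to a parameter $\tilde\theta$ that satisfies $L(\tilde\theta)\le L(\theta)+\eps/2$ and has $K_i$ blank, non-forbidden units in each layer $i$.

For $i=1,\dots,d-1$ in turn, we remove $K_i$ units from layer $i$, one at a time. At each step let $\vartheta$ be the current parameter, and let $J$ be the set of units in layer $i$ that are neither forbidden nor already removed. Then $|J|\ge h_i-2K_i\ge h_i/2$. By Lemma~\ref{lem:influence} and Markov's inequality, at least two thirds of the units $j\in J$ satisfy
\begin{equation}\label{eq:cheap}
I_j(\vartheta)\le\frac32\sqrt{\frac{2q}{p\,h_i}}\le\frac52\sqrt{\frac q{p\,h_i}} .
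\end{equation}
If $i=1$, Lemma~\ref{lem:first} shows that at least two thirds satisfy $R_j(\vartheta)\le\eps/2$. Choose $j$ with both properties, shrink its outgoing weights to zero, and then make it blank. If $i\ge2$, choose any $j$ satisfying \eqref{eq:cheap} and apply Lemma~\ref{lem:gate}; the lower layers already have enough blank units. In both cases we reach $\vartheta\setminus j$ below $L(\vartheta)+I_j(\vartheta)+\alpha+\eps/2$, and $L(\vartheta\setminus j)\le L(\vartheta)+I_j(\vartheta)$. By \eqref{eq:cheap} and Definition~\ref{def:room}, the influences of the removed units sum to at most $\eps/2$. This proves the claim.

Apply the claim to $\theta^A$ with no forbidden units, obtaining $\tilde\theta^A$ and a set $S^A$ of removed units. Apply it to $\theta^B$ with $S^A$ forbidden, obtaining $\tilde\theta^B$ and a set $S^B$ disjoint from $S^A$. Let $\theta^*_A$ and $\theta^*_B$ be copies of $\theta^*$ placed inside $S^A$ and $S^B$. Since $K_i=k_i+2r$, Lemma~\ref{lem:switch} applies to each consecutive pair in
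\[
\tilde\theta^A,\quad\theta^*_A,\quad\theta^*_B,\quad\tilde\theta^B .
\]
All four have loss at most $\lambda+\eps/2$, and each pair contains a copy of $\theta^*$. So each pair is joined below $\lambda+\eps$ if $d\ge4$, and below $\lambda+\eps/2+L(\theta^*)$ for every $d$. The whole path has at most $10\sum_iK_i+15$ segments.
\end{proof}

\section{Proofs for connectivity with a narrower first layer}\label{app:variants}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Condition on $(x,y)$ and $\delta^1$. Let $v_j\in\R^{h_2}$ be column $j$ of $A_2$ multiplied by $\delta^1_j\phi(x^1_j)$, and let $\Sigma=\sum_jv_jv_j^\top$. Under $\theta$, the vector $x^2$ is Gaussian with mean $b_2+\sum_jv_j$ and covariance $\sigma^2\Sigma$. The leverage scores $\rho_j=v_j^\top\Sigma^+v_j$, where $\Sigma^+$ is the pseudoinverse, sum to $\operatorname{rank}\Sigma\le h_2$.

Under $\theta_{j,s}$, the mean moves by $-(1-s)v_j$ and the covariance becomes $\sigma^2(\Sigma-(1-s^2)v_jv_j^\top)$. Center and whiten the original law on the range of $\Sigma$. The two laws then differ only in one independent coordinate, where $N(0,1)$ is replaced by $N(\mu,1-\beta)$ with $\mu^2\le\rho_j/\sigma^2$ and $0\le\beta\le\rho_j$. If $\rho_j\le1/2$, the relative entropy of the new law with respect to the old one is
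\[
\tfrac12\big(\mu^2-\beta-\log(1-\beta)\big)\le\tfrac12(\mu^2+\beta^2)\le\rho_j/\sigma^2 .
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{2\rho_j}/\sigma$. This bound is trivially true when $\rho_j>1/2$.

The later layers process $x^2$ in the same way under both parameters, and $l\in[0,1]$. Hence $R_j(\theta)\le\E\sqrt{2\rho_j}/\sigma$. Averaging over $J$ and applying Cauchy--Schwarz proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
Lemmas~\ref{lem:gate} and~\ref{lem:switch} were proved for both variants.

(a) The proof of Lemma~\ref{lem:influence} is unchanged. For $|J|\ge h_1/2$, Lemma~\ref{lem:gauss} bounds the average of $R_j$ by $2\sigma^{-1}\sqrt{h_2/h_1}\le\eps/6$. This is the conclusion of Lemma~\ref{lem:first}, so the proof of Theorem~\ref{thm:main} applies.

(b) Lemma~\ref{lem:influence} remains true. Units with $p_j=1$ have $I_j=0$, and for the others its proof gives $I_j=\sqrt{(1-p_j)/p_j}\,\E|c_j|\le\sqrt{q/p}\,\E|c_j|$. To remove a first-layer unit $j$ satisfying \eqref{eq:cheap}, raise $p_j$ to $1$. The loss is affine in $p_j$, so it stays at most $L(\vartheta)+I_j(\vartheta)$. Then move the weights and bias of $j$ to zero, and afterwards reset $p_j$ to $p$. Neither move changes the loss. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
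\end{proof}

\section{Proofs for disconnected modes in multilayer nets}\label{app:lower}

In both constructions the input has two parts, each of which determines the label. We show that at some point of any path the first layer discards information that no later layer can recover.

\begin{proof}[Proof of Theorem~\ref{thm:nodropout}]
\textbf{The data.} Let $m=h_1-1\ge3$, and let $\tau>0$ be small. Draw $u$ uniformly from $[-1,1]^m\setminus[-1,0]^m$ and, independently, $w\sim N(0,I_2)$. Put
\[
y=\sign(|w_1|-|w_2|),\qquad u_0=\sum_{i=1}^m\phi(u_i)+\tau^2y,\qquad v=(u_0,u),\qquad x=(v,w).
\]
Then $\alpha=0$. Both functions
\[
\phi(u_0)-\sum_{i=1}^m\phi(u_i)\qquad\text{and}\qquad\phi(w_1)+\phi(-w_1)-\phi(w_2)-\phi(-w_2)
\]
have the sign of $y$ almost surely. They use $h_1$ and $4$ first-layer units, and their values can be carried to the output with two units per layer, since $z=\phi(z)-\phi(-z)$. This defines $\theta^A$ and $\theta^B$. The last sentence of the theorem follows by applying Lemma~\ref{lem:replicate} to the non-blank part of $\theta^B$. That network and the law of $(w,y)$ do not depend on the widths or on $\tau$.

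\medskip\noindent\textbf{A point on the path.} Along a path from $\theta^A$ to $\theta^B$, write $A_1(t)x=P(t)v+Q(t)w$ for $t\in[0,1]$. Here $P(t)$ is square, $P(0)=I$, $Q(0)=0$ and $P(1)=0$. Let $\|\cdot\|_{\max}$ be the largest absolute entry of a matrix. We claim that $Q(t^*)=P(t^*)\Gamma$ for some time $t^*$ and some matrix $\Gamma$ with $\|\Gamma\|_{\max}=\tau$.

Let $t^*$ be the supremum of the times $t$ such that, on $[0,t]$, $P$ is invertible and $\|P^{-1}Q\|_{\max}<\tau$. By compactness, $Q(t^*)=P(t^*)\Gamma$ for some $\Gamma$ with $\|\Gamma\|_{\max}\le\tau$. If $P(t^*)$ is invertible, then $t^*<1$, and equality holds by the maximality of $t^*$. Otherwise, add a growing multiple of a nonzero kernel vector of $P(t^*)$ to one column of $\Gamma$ until equality holds. This proves the claim.

At time $t^*$ the output is therefore a function of $z=v+\Gamma w$. We show that every such function has error at least $3/28-o(1)$, where $o(1)$ tends to zero as $\tau\to0$, for fixed $m$ and uniformly in $\Gamma$. Since $3/28>1/10$, a small enough $\tau$ then proves the theorem.

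\medskip\noindent\textbf{Reduction to one linear measurement.} Let $\Gamma_0,\dots,\Gamma_m\in\R^2$ be the rows of $\Gamma$, and set
\[
\bar z=(z_1,\dots,z_m),\qquad D=z_0-\sum_{i=1}^m\phi(z_i),\qquad c(u)=\Gamma_0-\sum_{i\in[m]:\,u_i>0}\Gamma_i .
\]
The pair $(\bar z,D)$ determines $z$. With probability $1-o(1)$, $z_i$ and $u_i$ have the same sign for all $i\in[m]$, and then $D=\tau^2y+\ip{c(\bar z)}w$. Given $w$, the vector $\bar z$ is a translate of $u$ by at most $\tau(|w_1|+|w_2|)$ in each coordinate. Translation is continuous in $L^1$, so $(\bar z,w)$ and $(u,w)$ are at total variation distance $o(1)$. It follows that $(y,\bar z,D)$ is at distance $o(1)$ from
\[
\big(y,\ u,\ \tau^2y+\ip{c(u)}w\big).
\]

Next, $\|c(u)\|\ge\tau/(4m)$ with probability at least $3/7$. To see this, note that $\{i\in[m]:u_i>0\}$ is a uniformly random nonempty set. If $\|\Gamma_i\|\ge\tau/(2m)$ for some $i\in[m]$, then the bound holds for at least one of any two sets that differ only in $i$. It thus holds with probability at least $(2^{m-1}-1)/(2^m-1)\ge3/7$. If there is no such $i$, then $\|\Gamma_0\|\ge\tau$, and $\|c(u)\|\ge\tau/2$ always.

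Fix $u$ satisfying the bound, and let $e=c(u)/\|c(u)\|$. The remaining observation is equivalent to $\ip ew+y\tau^2/\|c(u)\|$, and the second term has size at most $4m\tau$. Given $y$, the vector $w$ has a fixed density. So, again by continuity of translation, deleting the second term changes the joint law with $y$ by $o(1)$, uniformly in $e$.

\medskip\noindent\textbf{One measurement gives error at least $1/4$.} Let $\psi:\R\to\{\pm1\}$ be any predictor, and let $w'$ be $w$ rotated by a right angle. Then $w'$ has the law of $w$ and the opposite label. The predictions $\psi(\ip ew)$ and $\psi(\ip e{w'})$ are independent and identically distributed, so they agree with probability at least $1/2$. When they agree, one of them is wrong. Hence $\psi$ has error at least $1/4$, and the total error is at least $\frac37\cdot\frac14-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
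Write $h=h_1$, and put
\[
\gamma=\eps/4,\qquad\kappa=\big\lceil\sqrt{pqh}/\gamma\big\rceil,\qquad a=\lfloor qh\rfloor-\kappa,\qquad b=2\kappa+1,\qquad k_1=\lceil2b/q\rceil .
\]
For large $h$ we have $a\ge1$, $2/b\le\gamma$ and $k_1\le17\eps^{-1}\sqrt{ph/q}\le h$. Let $S\subseteq[h]$ be the set of first-layer units that survive dropout. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr[|S|<a]\le\gamma^2,\qquad\Pr[|S|\ge a+b]\le\gamma^2,\qquad\Pr\big[|S\cap[k_1]|<b\big]\le2/b\le\gamma .
\end{equation}
The middle bound remains true when rates are raised above $p$.

\medskip\noindent\textbf{The data.} Let $s(v)=\sign\sin(\omega\|v\|^2)$, where $\omega$ is large. Let $x=(x^A,x^B)\in\R^a\times\R^b$ be a standard Gaussian vector conditioned on $s(x^A)=s(x^B)$, and let $y$ be this common value. Then $\alpha=0$. Write $\E_0$ for expectation under the unconditioned Gaussian.

We claim that $\omega$ can be chosen so that
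\begin{equation}\label{eq:hide}
\big|\E_0[\psi(x)s(x^V)]\big|\le\gamma/3
\end{equation}
whenever $V\in\{A,B\}$ and $\psi$ is a measurable $[-1,1]$-valued function that is constant along some unit vector $e$ with $\|e^V\|^2\ge1/2$. Write $x=x_\perp+te$, where $t\sim N(0,1)$ is independent of $x_\perp$. Then
\[
\|x^V\|^2=\rho(t+\mu)^2+\nu,\qquad\rho=\|e^V\|^2,\qquad\mu=\ip{x_\perp^V}{e^V}/\rho,
\]
where $\nu$ depends only on $x_\perp$, and $\E_0\mu^2\le2$. For any $f\in L^1(\R)$,
\[
\sup_\nu\Big|\int f(z)\sign\sin(\omega(z+\nu))\,dz\Big|\longrightarrow0\qquad\text{as }\omega\to\infty .
\]
This is clear for step functions, and by approximation it holds uniformly on compact subsets of $L^1$. For any $\mu_0$, the densities of $\rho(t+\mu)^2$ with $\rho\in[1/2,1]$ and $|\mu|\le\mu_0$ form such a subset, as they depend continuously on $(\rho,\mu)$. Conditioning on $x_\perp$ bounds the left side of \eqref{eq:hide} by $2/\mu_0^2+o(1)$, uniformly in $e$ and $\psi$. Taking $\mu_0$ and then $\omega$ large proves the claim.

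With $\psi=1$, \eqref{eq:hide} shows that the conditioning event has probability $\frac12(1+\E_0s(x^A)\,\E_0s(x^B))\ge1/3$. Also $y\,\one[s(x^A)=s(x^B)]=\frac12(s(x^A)+s(x^B))$ almost surely. Therefore, if $\psi$ satisfies \eqref{eq:hide} for both values of $V$, then under the data distribution
\begin{equation}\label{eq:corr}
|\E[y\psi(x)]|\le\gamma .
\end{equation}

\medskip\noindent\textbf{The two solutions.} In $\theta^A$, first-layer unit $j$ has preactivation $\ip{w_j}{x^A}+\beta$, where any $a$ of the vectors $w_1,\dots,w_h$ are linearly independent. Take $\beta$ so large that all these preactivations are positive with probability at least $1-\gamma$. If they are positive and $|S|\ge a$, then the masked activation vector reveals $S$ through its support, and hence determines $x^A$ and $y$. By \eqref{eq:cheb}, some measurable function of this vector equals $y$ with probability at least $1-2\gamma$.

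By Lemma~\ref{lem:universal}, a ReLU network with one hidden layer, applied to this vector, has the sign of $y$ with probability at least $1-3\gamma$. Place it in layer $2$, carry its value to the output with two units per layer, and apply Lemma~\ref{lem:replicate} to layers $2,\dots,d-1$. The result has dropout loss at most $4\gamma=\eps$.

Construct $\theta^B$ in the same way from $x^B$, using only the first $k_1$ units and the last bound in \eqref{eq:cheb}. Let $H$ be the largest width used above the first layer in either network, and pad both with blank units.

\medskip\noindent\textbf{The barrier.} Say that $S$ \emph{sees} $V$ at $\theta$ if every unit vector $e$ orthogonal to the rows of $A_1$ indexed by $S$ has $\|e^V\|^2<1/2$. Let $\pi_V(\theta)=\Pr[S\text{ sees }V]$. For fixed $S$, seeing $V$ is an open condition on $\theta$, by compactness of the sphere. The probability of each $S$ is continuous in the rates. So $\pi_V$ is lower semicontinuous, and $O_V=\{\theta:\pi_V(\theta)>\gamma\}$ is open.

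The two events ``$S$ sees $V$'' are increasing in $S$. They cannot both hold when $|S|<a+b$, for then some unit vector $e$ is orthogonal to the rows in $S$, and $\|e^A\|^2+\|e^B\|^2=1$. Lemma~\ref{lem:harris} and \eqref{eq:cheb} give
\[
\pi_A(\theta)\,\pi_B(\theta)\le\Pr[|S|\ge a+b]\le\gamma^2 .
\]
Thus $O_A$ and $O_B$ are disjoint.

Fix all masks, and suppose that $S$ sees neither part. The sign of the output is constant along every vector orthogonal to the rows in $S$. So it satisfies \eqref{eq:corr}, and the error is at least $(1-\gamma)/2$. Hence every $\theta\notin O_A\cup O_B$ has
\[
L(\theta)\ge(1-2\gamma)(1-\gamma)/2>1/2-\eps .
\]
Both solutions have loss at most $\eps<1/2-\eps$, so they lie in $O_A\cup O_B$. Since $\theta^A$ ignores $x^B$, we have $\pi_B(\theta^A)=0$, and so $\theta^A\in O_A$. Likewise $\theta^B\in O_B$. A continuous path between two disjoint open sets must leave their union, which completes the proof.
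\end{proof}

\section{Tools}\label{app:tools}

For $F\subseteq\{\pm1\}^m$, the \emph{average sensitivity} $\AS(F)$ is the expected number of coordinates of a uniformly random point whose flip changes membership in $F$. The set $F$ is \emph{unate} if, in each coordinate, its indicator is either nondecreasing or nonincreasing.

\begin{lemma}\label{lem:kane}
A unate set has $\AS(F)\le\sqrt m$. A union of $N\ge2$ unate sets has $\AS(F)=O(\sqrt{m\log N})$, with an absolute implied constant.
\end{lemma}

The second statement is Proposition~3 of \citet{kane}. The first is classical: if $f$ is the $\pm1$-valued indicator of a unate set, then $\AS(F)=\sum_k|\E[f(s)s_k]|$, and Bessel's inequality and Cauchy--Schwarz apply.

\begin{lemma}[\citealp{harris}]\label{lem:harris}
Under any product measure on $\{0,1\}^h$, increasing events $\mathcal E,\mathcal E'$ satisfy $\Pr[\mathcal E\cap\mathcal E']\ge\Pr[\mathcal E]\Pr[\mathcal E']$.
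\end{lemma}

\begin{lemma}\label{lem:universal}
For every Borel probability measure on $\R^h$, every Borel function $\R^h\to\R$ is a limit in probability of functions $z\mapsto\sum_jc_j\phi(\ip{w_j}z+\beta_j)$.
\end{lemma}

This follows from Lusin's theorem and the density of these functions in the continuous functions on compact sets \citep{leshno}.

\begin{lemma}\label{lem:replicate}
In a fixed network, replace every hidden unit in layers $i,\dots,d-1$ by $N$ copies, and divide their outgoing weights by $qN$. As $N\to\infty$, the output with dropout converges in probability to the output of the original network with no dropout in these layers.
\end{lemma}

\begin{proof}
The copies of a unit share their preactivation. Together they act as the original unit with multiplier $\mathrm{Bin}(N,q)/(qN)$. These finitely many multipliers tend to $1$ in probability, and the output is continuous in them.
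\end{proof}

\begin{lemma}\label{lem:atoms}
(a) If all atoms of a random vector $x$ have mass at most $\alpha$, then the same is true of $\ip ux$ for some vector $u$. (b) If all atoms of a real random variable $\zeta$ have mass at most $\alpha$, then for every $\eta>0$ there is $w>0$ with $\Pr[|\zeta-t|\le w]\le\alpha+\eta$ for all $t$.
\end{lemma}

\begin{proof}
(a) Let $x'$ be an independent copy of $x$. By Fubini's theorem, almost every $u$ satisfies $\Pr[\ip ux=\ip u{x'},\ x\ne x']=0$. For such $u$, the law of $x$ conditioned on an atom of $\ip ux$ is a point mass, so that atom has mass at most $\alpha$.

(b) Otherwise there are $t_n$ with $\Pr[|\zeta-t_n|\le1/n]>\alpha+\eta$. This sequence is bounded, and any of its limit points is an atom of mass at least $\alpha+\eta$, a contradiction.
\end{proof}

\end{document}
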